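# mL-BFGS Revisited: A Short Convergence Proof for Momentum-based L-BFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Niu et al. (2023) states that one iteration of mL-BFGS multiplies the expected loss by at most $1-\eta\lambda\xi+\eta^2\Lambda^2\Xi^2$, where $\xi$ and $\Xi$ bound the spectrum of the preconditioner. Existing proofs of such results estimate the second moment of the mini-batch gradient. They then control the spectrum through inverse updates, determinants or eigenvalue computations. In this paper, we prove the theorem with the same factor and without these tools. Adding two instances of the smoothness inequality gives a bound that is linear in the sampled loss, so it can be averaged directly. Applying Cauchy–Schwarz to one splitting of a vector gives both spectral bounds. We also determine exactly when these bounds are uniform in time, and show that the value of $\xi$ given in the original appendix is incorrect.

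## 1 Introduction

Training a model on $N$ samples amounts to minimizing an average of nonnegative losses,
$$
\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta):=\frac1N\sum_{i=1}^N\ell_i(\theta). \tag{1}
$$
Stochastic quasi-Newton (QN) methods solve this problem by multiplying each mini-batch gradient by an approximate Hessian inverse $\hat H$. The mL-BFGS method of Niu et al. (2023) builds $\hat H$ block by block from moving averages of parameters and gradients. Its main guarantee, their Theorem 2, bounds the expected loss under smoothness and the Polyak–Łojasiewicz (PL) condition.

A proof of such a guarantee has two tasks. The first is to control sampling noise, which is normally done through the second moment of the gradient. The second, and longer, is to bound $\hat H$ from both sides. The BFGS formula makes an upper bound accessible, but a lower bound is less apparent. It is usually obtained by deriving and analyzing a second recursion, for $\hat H^{-1}$.

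We handle each task with one short argument. First, we cancel the squared gradient norm before taking any expectation. Second, we observe that the textbook identity showing $\hat H\succ0$ already contains both quantitative bounds. The complete proof is in Appendices A.1–A.3 and relies on no cited result.

Our contributions are the following:

1. We prove the convergence theorem for the original algorithm, with the original factor, for all step sizes, batch sizes and block partitions. The existence of $\xi$ and $\Xi$ is proved along the way.
2. We obtain dimension-free spectral bounds for L-BFGS without a matrix inverse, trace, determinant or eigenvector.
3. We give a necessary and sufficient condition for one pair $\xi,\Xi$ to serve all iterations. A three-dimensional example shows that the damping thresholds alone cannot supply $\xi$, contrary to Lemma 4 of Niu et al.

## 2 Preliminaries

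Fix a starting point $\theta_1=\theta_0$ and step sizes $\eta_t\ge0$. At iteration $t$, mL-BFGS draws $b$ indices uniformly with replacement, independently of the past. Let $f_t$ be the average of the corresponding losses. The update is
$$
\theta_{t+1}=\theta_t-\eta_t\hat H_tg_t,\qquad g_t=\nabla f_t(\theta_t). \tag{2}
$$
The matrix $\hat H_t$ is block diagonal. Each block is built from its own coordinates as follows.

**Momentum -** For $0<\beta<1$, the method maintains
$$
\mathcal M_{\theta_t}=\beta\mathcal M_{\theta_{t-1}}+(1-\beta)\theta_t,\qquad
\mathcal M_{g_t}=\beta\mathcal M_{g_{t-1}}+(1-\beta)g_t,
$$
starting from $\theta_0$ and a mini-batch gradient $g_0$ at $\theta_0$. After the steps $t=2T,3T,\dots$, it forms $s=\mathcal M_{\theta_t}-\mathcal M_{\theta_{t-T}}$ and $y=\mathcal M_{g_t}-\mathcal M_{g_{t-T}}$.

**Damping -** Let $0<\sigma_L<1<\sigma_H$ and $0<\tau_0<1$. With $\mu=s^\top y/\|s\|^2$, set
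$$
\hat y=\tau y+(1-\tau)s,\qquad
\tau=\begin{cases}
\min\{\frac{1-\sigma_L}{1-\mu},\tau_0\},&\mu\le\sigma_L,\\
\min\{\frac{\sigma_H-1}{\mu-1},\tau_0\},&\mu\ge\sigma_H,\\
\tau_0,&\text{otherwise.}
\end{cases} \tag{3}
$$
The pair $(s,\hat y)$ enters a buffer holding the latest $M$ pairs. If $s=0$, Eq (3) is undefined, and we store nothing.

**Hessian inverse -** The block starts from $\gamma I$, where $\gamma=s^\top\hat y/\|\hat y\|^2$ for the newest pair. Each stored pair, from oldest to newest, then updates it by
$$
H^+=(I-\rho\hat ys^\top)^\top H(I-\rho\hat ys^\top)+\rho ss^\top,\qquad \rho=1/s^\top\hat y. \tag{4}
$$
An empty buffer gives the identity, which covers the SGD warmup $t\le2T$. Since pairs are stored after the step, $\hat H_t$ depends only on batches drawn before iteration $t$.

Norms are Euclidean for vectors and spectral for matrices. A function is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz.

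## 3 The Short Proof

The proof rests on two deterministic lemmas. We explain them here and prove them in the Appendix.

### 3.1 Trial Step: Remove the Gradient Variance

The smoothness bound for the step in Eq (2) contains a positive multiple of $\|g_t\|^2$. Now consider a trial gradient step on $f_t$ itself, used only in the analysis. Its smoothness bound contains a negative multiple of $\|g_t\|^2$, and it cannot take $f_t$ below zero. A weighted sum of the two bounds therefore has no quadratic term.

**Lemma 1.** *Let $\mathcal L$ and $f$ be $\Lambda$-smooth, with $f\ge0$, and let $\|H\|\le\Xi$. For all $\theta$ and $\eta\ge0$,*
$$
\mathcal L\big(\theta-\eta H\nabla f(\theta)\big)\le\mathcal L(\theta)-\eta\,\nabla\mathcal L(\theta)^\top H\,\nabla f(\theta)+\eta^2\Lambda^2\Xi^2f(\theta). \tag{5}
$$

**Analysis -** The function $f$ enters the right side linearly. Averaging over the mini-batch simply replaces $f$ by $\mathcal L$ there.

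### 3.2 Secant Splitting: Bound the Preconditioner without Inverting It

Given a stored pair, split any vector $x$ into a part orthogonal to $s$ and a multiple of $\hat y$. With $a=s^\top x/s^\top\hat y$, Eq (4) reads
$$
x=q+a\hat y,\qquad q\perp s,\qquad x^\top H^+x=q^\top Hq+a^2\,s^\top\hat y. \tag{6}
$$
If $x$ is large, then $q$ or $a$ is large, which bounds $H^+$ from below. Conversely, $q$ and $a$ are controlled by $x$, which bounds $H^+$ from above. Each direction takes one use of Cauchy–Schwarz.

**Lemma 2.** *Every stored pair satisfies $s^\top\hat y\ge\sigma_L\|s\|^2>0$. Let $K\ge1$ bound $\|\hat y\|^2/s^\top\hat y$ over the pairs used in $\hat H_t$, and put $\kappa=K/\sigma_L$. Then*
$$
\frac1{(M+1)K}\,I\ \preceq\ \hat H_t\ \preceq\ \frac{1+\kappa+\dots+\kappa^M}{\sigma_L}\,I. \tag{7}
$$

**Analysis -** The bounds depend on neither the dimension nor the block partition. The momentum scheme enters only through $K$.

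## 4 Theoretical Guarantees

We first state the convergence theorem and the resulting linear rate. We then compare the proof with earlier ones.

### 4.1 Convergence Analysis

We use the following conditions.

**AS 1.** Each loss $\ell_i$ is nonnegative and $\Lambda$-smooth, with $\Lambda>0$.

**AS 2.** For some $\lambda>0$, the PL inequality $\|\nabla\mathcal L(\theta)\|^2\ge\lambda\mathcal L(\theta)$ holds at the iterates.

Niu et al. also assume two continuous derivatives, which we do not need. They leave nonnegativity implicit, but use it in their Lemma 5 through the inequality $\|\nabla\ell_i\|^2\le2\Lambda\ell_i$. Section 5 shows that it cannot be dropped.

**Theorem 1** (Theorem 2 of Niu et al., 2023). *Assume AS 1–2. At each iteration $t$ of mL-BFGS, there are constants $0<\xi\le\Xi<\infty$ such that $\xi I\preceq\hat H_t\preceq\Xi I$ for every outcome of the sampling. For any such constants,*
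$$
E[\mathcal L(\theta_{t+1})]\le\alpha_t\,E[\mathcal L(\theta_t)],\qquad
\alpha_t=1-\eta_t\lambda\xi+\eta_t^2\Lambda^2\Xi^2 .
$$

*Remark 1.* The factor is attained. For $d=N=1$ and $\mathcal L=\theta^2/2$, we have $\Lambda=1$, $\lambda=2$ and $\hat H_t=1$. Each step multiplies the loss by $(1-\eta_t)^2=\alpha_t$.

*Remark 2.* The proof does not use independence within a batch, so it also covers batches drawn without replacement.

The theorem gives a linear rate when the same $\xi$ and $\Xi$ serve every iteration. Let $K_\infty$ be the supremum of $1$ and the ratios $\|\hat y\|^2/s^\top\hat y$, taken over all stored pairs and all outcomes.

**Corollary 1.** *Constants $0<\xi\le\Xi<\infty$ valid for all iterations exist if and only if $K_\infty<\infty$, and Eq (7) with $K=K_\infty$ then provides them. Under AS 1–2, a run with such constants and with $\eta_t=\lambda\xi/(2\Lambda^2\Xi^2)$ satisfies*
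$$
E[\mathcal L(\theta_{t+1})]\le\Big(1-\frac{\lambda^2\xi^2}{4\Lambda^2\Xi^2}\Big)E[\mathcal L(\theta_t)]\qquad\text{for all }t.
$$

Thus, if the original theorem is read with time-independent $\xi$ and $\Xi$, the condition $K_\infty<\infty$ loses no generality.

*Remark 3.* To know the step size in advance, one can fix $K\ge1$ and discard any pair whose ratio exceeds $K$, as in Li (2026). Our proofs apply unchanged to this variant. It therefore converges linearly under AS 1–2 alone, with the constants of Eq (7).

### 4.2 Comparison of Proofs

Table 1 lists the tools used for each task. The saving on sampling noise is modest, since Lemma 1 rearranges a known argument. The main saving is in Lemma 2. It needs no formula for $(H^+)^{-1}$, and one identity replaces three separate arguments.

**Table 1:** Tools used in convergence proofs for stochastic L-BFGS.

| Task | Earlier proofs | This paper |
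|---|---|---|
| Sampling noise | Second-moment expansion (Bassily et al., 2018; Niu et al., 2023) or a growth condition (Meng et al., 2020) | Linearity of Eq (5) |
| Positive definiteness | A separate lemma (Wang et al., 2017) | Contained in the lower bound |
| Lower bound on $\hat H$ | A second recursion for $\hat H^{-1}$ (Wang et al., 2017; Mannel et al., 2023) or an eigenvalue computation (Lotfi et al., 2020) | Cauchy–Schwarz in Eq (6) |
| Upper bound on $\hat H$ | Traces and determinants (Mokhtari & Ribeiro, 2015; Li, 2026) or operator-norm estimates (Mannel et al., 2023) | Cauchy–Schwarz in Eq (6) |

## 5 Ablation Study: The Roles of Nonnegativity and $K$

Our presentation differs from the original in two ways: it states nonnegativity, and its spectral bounds involve $K$. We show that both changes are needed.

**Without nonnegativity -** Take $d=b=1$, $N=2$ and $\ell_{1,2}(\theta)=\theta^2/2\pm\theta$. The losses are $1$-smooth, and $\mathcal L=\theta^2/2$ satisfies AS 2. From $\theta_1=0$, any $\eta_1>0$ gives $\mathcal L(\theta_2)=\eta_1^2/2>0=\mathcal L(\theta_1)$. No multiplicative bound can hold.

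**Without $K$ -** Lemma 4 in the appendix of Niu et al. asserts that one may always take $\xi=1/\sigma_H$ and $\Xi=(M+1)/\sigma_L$. Its proof infers from damping that $\hat y=Bs$ for some $0\prec B\preceq\sigma_HI$. However, the thresholds in Eq (3) constrain only the component of $\hat y$ along $s$. The next example shows that the gap cannot be filled.

**Proposition 1.** *Take $N=1$, the blocks $\{1,2\}$ and $\{3\}$, and*
$$
\mathcal L(\theta)=\tfrac12\theta^\top B\theta,\qquad
B=\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix},
$$
*so that AS 1–2 hold with $\Lambda=3$ and $\lambda=2$. Fix any $T,M,\beta,\tau_0,\sigma_L,\sigma_H$, any $\eta>0$ and any $\alpha<1$. There are a starting point and positive warmup step sizes for which the step $\eta_{2T+1}=\eta$ gives*
$$
\mathcal L(\theta_{2T+2})>\alpha\,\mathcal L(\theta_{2T+1}).
$$

For any fixed $\xi,\Xi>0$, a small $\eta$ makes $1-\eta\lambda\xi+\eta^2\Lambda^2\Xi^2<1$. Hence the convergence inequality fails for every choice of constants depending only on the objective and these six hyperparameters. The symbols $\xi$ and $\Xi$ must denote actual bounds on $\hat H$, as they do in the statement of the original theorem and in Theorem 1.

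## 6 Related Works

Deriving a linear rate from smoothness and the PL inequality goes back to Polyak (1963); see also Karimi et al. (2016). Bassily et al. (2018) treat mini-batch SGD with nonnegative losses, and theirs is the closest earlier proof for $\hat H=I$. Meng et al. (2020, Theorem 4) allow a preconditioner, assuming spectral bounds and a strong growth condition.

The trial step in Lemma 1 is the standard proof that a smooth nonnegative function bounds its own gradient. This self-bounding property is used by Srebro et al. (2010), and the same trial step appears in Mishkin et al. (2024, Lemma 16). We apply it to the whole batch loss before averaging.

Eq (6) is the textbook argument that BFGS preserves positive definiteness (Nocedal & Wright, 2006, Section 6.1). The form of the constants in Eq (7) is also known. Zhao et al. (2018, Lemma 4) obtain essentially these constants for pairs generated by subsampled Hessians of strongly convex losses. Mannel et al. (2023, Lemma 4.1) give the lower bound for general pairs. What we add is the derivation of both bounds directly from Eq (6).

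Lotfi et al. (2020) already point out that damping need not keep L-BFGS well conditioned. Proposition 1 exhibits this on an actual run of mL-BFGS and shows its effect on the loss.

## 7 Conclusion

We have proved the convergence theorem for mL-BFGS from two uses of the smoothness inequality and two uses of Cauchy–Schwarz. The proof keeps the original factor and supplies valid spectral bounds. It also identifies $\|\hat y\|^2/s^\top\hat y$ as the quantity that decides whether those bounds are uniform in time.

## References

R. Bassily, M. Belkin and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

D. Li. On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism. arXiv:2607.05836, 2026.

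S. Lotfi, T. Bonniot de Ruisselet, D. Orban and A. Lodi. Stochastic damped L-BFGS with controlled norm of the Hessian approximation. arXiv:2012.05783, 2020.

F. Mannel, H. O. Aggrawal and J. Modersitzki. A structured L-BFGS method and its application to inverse problems. arXiv:2310.07296, 2023.

S. Y. Meng, S. Vaswani, I. Laradji, M. Schmidt and S. Lacoste-Julien. Fast and furious convergence: Stochastic second order methods under interpolation. *AISTATS*, 2020. arXiv:1910.04920.

A. Mishkin, M. Pilanci and M. Schmidt. Faster convergence of stochastic accelerated gradient descent under interpolation. arXiv:2404.02378, 2024.

A. Mokhtari and A. Ribeiro. Global convergence of online limited memory BFGS. *JMLR*, 2015. arXiv:1409.2045.

Y. Niu, Z. Fabian, S. Lee, M. Soltanolkotabi and S. Avestimehr. mL-BFGS: A momentum-based L-BFGS for distributed large-scale neural network optimization. *TMLR*, 2023. arXiv:2307.13744.

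J. Nocedal and S. J. Wright. *Numerical Optimization*, 2nd edition. Springer, 2006.

B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3(4):643–653, 1963.

N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

X. Wang, S. Ma, D. Goldfarb and W. Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM J. Optim.*, 2017. arXiv:1607.01231.

R. Zhao, W. B. Haskell and V. Y. F. Tan. Stochastic L-BFGS: Improved convergence rates and practical acceleration strategies. *IEEE Trans. Signal Process.*, 2018. arXiv:1704.00116.

## A Appendix

Sections A.1–A.3 contain the entire proof of the main theorem. Sections A.4 and A.5 prove the two supplementary statements.

### A.1 Proof of Lemma 1

*Proof.* For a $\Lambda$-smooth function $F$,
$$
F(\theta+v)-F(\theta)-\nabla F(\theta)^\top v=\int_0^1\big(\nabla F(\theta+rv)-\nabla F(\theta)\big)^\top v\,dr\le\tfrac\Lambda2\|v\|^2 .
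$$
Put $g=\nabla f(\theta)$ and $c=\eta^2\Lambda^2\Xi^2$. Applying this inequality to $\mathcal L$ and to $f$ gives
$$
\begin{aligned}
\mathcal L(\theta-\eta Hg)&\le\mathcal L(\theta)-\eta\nabla\mathcal L(\theta)^\top Hg+\frac{c}{2\Lambda}\|g\|^2,\\
0\le f(\theta-g/\Lambda)&\le f(\theta)-\frac1{2\Lambda}\|g\|^2 .
\end{aligned}
$$
Add $c$ times the second line to the first. ∎

### A.2 Proof of Lemma 2

*Proof.* Scaling $s$ and $y$ by a common nonzero factor changes none of the matrices or ratios, so assume $\|s\|=1$. Put $\sigma=s^\top\hat y=1-\tau(1-\mu)$. If $\mu\le\sigma_L$, Eq (3) gives $\tau(1-\mu)\le1-\sigma_L$. Otherwise $\sigma$ is a convex combination of $1$ and $\mu$, both of which exceed $\sigma_L$. In either case $\sigma\ge\sigma_L$.

Now suppose $A^{-1}I\preceq H\preceq CI$ with $A>0$, and split $x=q+a\hat y$ as in Eq (6).

**Lower bound:** By Cauchy–Schwarz,
$$
\|x\|^2\le\big(\|q\|+|a|\|\hat y\|\big)^2
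\le\Big(A+\frac{\|\hat y\|^2}{\sigma}\Big)\Big(\frac{\|q\|^2}{A}+a^2\sigma\Big)
\le(A+K)\,x^\top H^+x .
$$

**Upper bound:** Write $\hat y=\sigma s+w$ with $w\perp s$, so that $\|x\|^2=\|q+aw\|^2+a^2\sigma^2$. Then $a^2\sigma\le\|x\|^2/\sigma_L$, and by Cauchy–Schwarz,
$$
\|q\|^2\le\big(\|q+aw\|+|a|\|w\|\big)^2
\le\Big(1+\frac{\|w\|^2}{\sigma^2}\Big)\|x\|^2
=\frac{\|\hat y\|^2}{\sigma^2}\|x\|^2\le\kappa\|x\|^2 .
$$
Hence $x^\top H^+x\le(\kappa C+1/\sigma_L)\|x\|^2$.

One update thus replaces $(A,C)$ by $(A+K,\ \kappa C+1/\sigma_L)$. We may start from $(K,1/\sigma_L)$, since $\gamma=\sigma/\|\hat y\|^2$ lies between $1/K$ and $1/\sigma$. At most $M$ updates are made, which gives Eq (7) for each block with a nonempty buffer. Identity blocks satisfy it because $K\ge1>\sigma_L$. Summing the quadratic forms over the blocks completes the proof. ∎

### A.3 Proof of Theorem 1

*Proof.* Only finitely many sequences of batches can precede iteration $t$. One finite $K$ therefore works in Lemma 2 for all of them, so $\xi$ and $\Xi$ exist.

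Let $\xi,\Xi$ be any valid bounds, and condition on the earlier batches. This fixes $\theta_t$ and $\hat H_t$. As averages of the $\ell_i$, both $f_t$ and $\mathcal L$ are nonnegative and $\Lambda$-smooth. The conditional means of $f_t(\theta_t)$ and $\nabla f_t(\theta_t)$ are $\mathcal L(\theta_t)$ and $\nabla\mathcal L(\theta_t)$. Averaging Eq (5) gives
$$
E[\mathcal L(\theta_{t+1})\mid\text{past}]
\le(1+\eta_t^2\Lambda^2\Xi^2)\mathcal L(\theta_t)-\eta_t\nabla\mathcal L(\theta_t)^\top\hat H_t\nabla\mathcal L(\theta_t)
\le\alpha_t\mathcal L(\theta_t),
$$
where the last step uses $\hat H_t\succeq\xi I$ and AS 2. Take expectations. ∎

### A.4 Proof of Corollary 1

*Proof.* If $K_\infty<\infty$, Lemma 2 gives uniform bounds. Conversely, suppose $\hat H_t\succeq\xi I$ for all $t$ and all outcomes. Each stored pair is the newest in its block at the next iteration. Taking $x=\hat y$ in Eq (6) gives $q=0$ and $a=1$, so
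$$
\xi\|\hat y\|^2\le\hat y^\top H^+\hat y=s^\top\hat y .
$$
Hence $K_\infty\le\max\{1,1/\xi\}$. The rate follows by substituting the step size into $\alpha_t$. ∎

### A.5 Proof of Proposition 1

*Proof.* The eigenvalues of $B$ are $1,1,3$, which gives $\Lambda=3$ and $\lambda=2$. For $\varepsilon>0$, take $\theta_1=(2\varepsilon,-2,4)$ and $\eta_1=1/2$. For now, let $\eta_2=\dots=\eta_{2T}=0$. Then for $2\le t\le2T+1$,
$$
\theta_t=(\varepsilon,-2,1),\qquad g_t=g:=(\varepsilon,-3,0),\qquad \mathcal L(\theta_t)=3+\varepsilon^2/2 .
$$
For $1\le t\le2T$, we have $\mathcal M_{\theta_t}=\theta_2+\beta^{t-1}(\theta_1-\theta_2)$ and $\mathcal M_{g_t}=B\mathcal M_{\theta_t}$. Up to the common nonzero factor $\beta^{2T-1}-\beta^{T-1}$, the first differences are therefore $s=(\varepsilon,0,3)$ and $y=(\varepsilon,3,6)$.

In the first block $\mu=1$, so $\hat y=(\varepsilon,3\tau_0)$ and $\gamma\le\varepsilon^2/(9\tau_0^2)$. Splitting $x=(\varepsilon,-3)$ as in Eq (6) gives $a=1$ and $q=(0,-3-3\tau_0)$. Since $g$ vanishes on the second block,
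$$
g^\top\hat H_{2T+1}g=9(1+\tau_0)^2\gamma+\varepsilon^2\le5\varepsilon^2/\tau_0^2 .
$$
By convexity of $\mathcal L$,
$$
\mathcal L(\theta_{2T+2})\ge\mathcal L(\theta_{2T+1})-\eta\,g^\top\hat H_{2T+1}g
\ge\big(1-2\eta\varepsilon^2/\tau_0^2\big)\mathcal L(\theta_{2T+1}).
$$
Choose $\varepsilon$ so small that the last factor exceeds $\alpha$.

Finally, $s$ is nonzero in both blocks and $\tau$ is continuous in $\mu$. Both losses thus depend continuously on the warmup step sizes near the chosen values. The strict inequality persists when $\eta_2,\dots,\eta_{2T}$ are positive and sufficiently small. ∎
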